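\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\op}{\mathrm{op}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\be}{\mathbf e}
\allowdisplaybreaks

\title{A Sharp Width Threshold for Parallelizing Online Stochastic Gradient Descent on Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether $T$ steps of online stochastic gradient descent (SGD) on a neural network can be computed in polylogarithmic parallel time. For linear least squares a prefix scan suffices. For networks with trained hidden layers the question is a central obstacle to test-time training, and existing guarantees of fast convergence for parallel-in-time solvers require contraction or a short horizon. We show that, for the squared loss, the answer depends on the width $M$ and the \emph{memory length} $\tau$, which is the sum of the step sizes discounted by weight decay. For smooth two-layer networks with $M\ge C\tau^2$, we compute every iterate to accuracy $\varepsilon$ with $O(\log(\tau/\varepsilon))$ scans, with no distributional or spectral assumption on the data. Conversely, for every $\chi>0$, predicting the output of SGD is $\PT$-hard at widths $M\ge\tau^{2-\chi}$, even for GELU or SiLU networks with a constant step size. The exponent $2$ is therefore optimal among all algorithms unless $\NC=\PT$. For Gaussian initialization, we extend the positive result to every fixed depth, at the same width up to logarithmic factors.
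\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is the standard method for training neural networks, and it is sequential by definition: each gradient is evaluated at the weights produced by all earlier steps. Parallel hardware speeds up a single step, but it does not obviously shorten a chain of $T$ steps. This limitation has become pressing in sequence modeling. A test-time training layer \cite{sun,titans} stores its context in a neural network and takes a gradient step on a squared loss for each token. A single forward pass through the layer is then a whole run of online SGD.

For a linear model the chain can be shortened. Each step is an affine map, and a parallel prefix scan yields all the iterates \cite{blelloch,maleki,yang}. Once a hidden layer is trained, the steps are no longer affine. The usual remedy is to evaluate the gradients of a chunk of tokens at stale weights. This changes the algorithm, and the chunks must still be processed one after another. Li et al.~\cite{tnt} describe the parallelization of such nonlinear recurrences as a long-standing and largely unsolved problem.

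This paper asks for which networks the iterates of \emph{unmodified} online SGD can be computed, to a prescribed accuracy, in polylogarithmic parallel time. We answer in terms of the width. For two-layer networks trained with a constant step size and no weight decay, width of order $T^2$ is sufficient, and no smaller power of $T$ is sufficient unless every polynomial-time computation can be parallelized.

\paragraph{Parallel evaluation of recurrences.}
Parallel-in-time methods guess an entire trajectory and refine it repeatedly. Picard iteration \cite{shih,anari} has guarantees in which the number of refinements is proportional to the Lipschitz constant times the horizon. Newton-type methods \cite{deeppcr,deer} solve a linearized recurrence by a scan, and they terminate after at most $T$ refinements \cite{gonzalez24}. Gonzalez et al.~\cite{gonzalez25} proved much faster convergence for sufficiently contracting systems, and \cite{unifying} places these methods in a common framework. Recent proposals aimed at nonlinear test-time training include \cite{parattt,gradlev,deltattt}. In particular, ParaTTT \cite{parattt} exploits the fact that the readout layer of a nonlinear memory follows a linear update. We are not aware of a width threshold for parallelization in this literature.

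\paragraph{Linearization of wide networks.}
A wide network stays close to its linearization at initialization \cite{jacot}, and higher-order corrections are studied in \cite{huang,bai}. The relation between width and squared training time appears in the stability analysis of Richards and Kuzborskij \cite{richards} and, through the output scale, in the analysis of gradient flow by Boix-Adser\`a and Littwin \cite{boix}. Cao, Guo and Shi \cite{cao} compare online SGD on a two-layer network, with decay toward the initialization, to the corresponding kernel method. They express the difference by a recursion with a nonexpansive linear part, in order to avoid an exponential dependence on $T$. Our error decomposition has the same form, with a linearization point that varies in time. For deep networks, Liu, Zhu and Belkin \cite{liu} showed that the curvature is controlled by the largest backpropagated signal. Bounding that signal uniformly over a ball costs a power of the radius, which we need to avoid.

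\paragraph{Hardness of predicting gradient descent.}
Chatziafratis, Roughgarden and Wang \cite{crw} showed that online gradient descent can encode general computations, already for soft-margin support vector machines. Abbe and Sandon \cite{abbe} emulate arbitrary polynomial-time learning algorithms by SGD on specially built architectures. We also store bits in weights and implement gates by examples. Our construction has to do this in a standard smooth network that is almost wide enough to be parallelizable.

\paragraph{Main contributions.}
Let $M$ be the width and $\tau$ the memory length, defined in \eqref{eq:tau}.
\begin{enumerate}
\item \textbf{Logarithmically many scans above the threshold.} For two-layer networks, each Gauss--Newton sweep over the trajectory multiplies the error by $O(\tau/\sqrt M)$, starting from the trivial guess. Online SGD is thus in $\NC$ when $M\ge C\tau^2$. The data may be adversarial and the dynamics need not contract.
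\item \textbf{Hardness just below the threshold.} For every $\chi>0$, predicting SGD is $\PT$-hard at widths $M\ge\tau^{2-\chi}$. Both layers are trained, the step size is constant, and the activation may be GELU or SiLU.
\item \textbf{Networks of any fixed depth.} With $L$ hidden layers and Gaussian initialization, width of order $\tau^2\log^{L+1}(MT)$ suffices. The proof controls every backpropagated signal along the trajectory by combining Gaussian isoperimetry with the exchangeability of neurons.
\end{enumerate}

Section~\ref{sec:prelim} defines the networks and the two algorithms. Section~\ref{sec:main} states and discusses the results, and Section~\ref{sec:proof} proves them. Section~\ref{sec:app} contains two auxiliary lemmas.

\section{Preliminary}\label{sec:prelim}

We are given a stream $(x_t,y_t)\in\R^d\times\R^q$, $1\le t\le T$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix or a tuple of matrices. The operator norm is $\|\cdot\|_\op$.

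\subsection{Neural Networks}

A network with $L$ hidden layers of width $M$ has parameters $\Theta=(W^1,\dots,W^L,A)$, where $W^1\in\R^{M\times d}$, $W^l\in\R^{M\times M}$ for $l\ge2$, and $A\in\R^{M\times q}$. It computes
\[
z^1=W^1x,\qquad z^{l+1}=\frac{W^{l+1}\sigma(z^l)}{\sqrt M},\qquad g_\Theta(x)=\frac{A^\top\sigma(z^L)}{\sqrt M},
\]
with $\sigma$ applied coordinatewise. For $L=1$ we write $w_j$ and $a_j$ for the rows of $W^1$ and $A$. This gives the two-layer network $g_\Theta(x)=M^{-1/2}\sum_ja_j\sigma(w_j^\top x)$.

\subsection{Online Stochastic Gradient Descent}

Put $F_t(\Theta)=g_\Theta(x_t)-y_t$ and let $J_t(\Theta)$ be its Jacobian. Starting from $\Theta_1=\Theta_0$, online SGD updates all layers by
\begin{equation}\label{eq:sgd}
\Theta_{t+1}=\Theta_t-\eta_tJ_t(\Theta_t)^\top r_t-\alpha_t(\Theta_t-\Theta_0),\qquad r_t=F_t(\Theta_t).
\end{equation}
Here $\eta_t$ is the step size and $\alpha_t$ is an optional weight decay toward the initialization. Define
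\begin{equation}\label{eq:tau}
\omega_{s,t}=\eta_s\prod_{s<i<t}(1-\alpha_i),\qquad
\tau=\max\Big\{1,\ \max_{t\le T+1}\sum_{s<t}\omega_{s,t}\Big\}.
\end{equation}
We call $\tau$ the \emph{memory length}. For a constant step size $\eta$ and no decay, $\tau=\max\{1,\eta T\}$. For a constant decay $\alpha>0$, we have $\tau\le\max\{1,\eta/\alpha\}$ however long the stream is.

\subsection{Parallel Scans and Gauss--Newton Sweeps}

An affine recurrence $V_{t+1}=P_tV_t+c_t$ is solved by a \emph{scan}, which takes $O(\log T)$ rounds of parallel matrix multiplications \cite{blelloch}. Given a guess $(U_t)$ for the trajectory, a \emph{sweep} linearizes the network at $U_t$ in step $t$ and runs SGD on the resulting linear models:
\begin{equation}\label{eq:sweep}
V_{t+1}=V_t-\eta_tJ_t(U_t)^\top\big[F_t(U_t)+J_t(U_t)(V_t-U_t)\big]-\alpha_t(V_t-\Theta_0),\qquad V_1=\Theta_0.
\end{equation}
This recurrence is affine in $V_t$, and its coefficients can be computed for all $t$ at once.

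\begin{algorithm}[H]
\caption{Gauss--Newton Sweeps}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Initialization $\Theta_0$, stream $(x_t,y_t)$, schedule $(\eta_t,\alpha_t)$, number of sweeps $k$
\ENSURE Approximations $U^k_1,\dots,U^k_{T+1}$ of the SGD iterates
\STATE $U_t^0\leftarrow\Theta_0$ for all $t$
\FOR{$i=1$ to $k$}
\STATE Evaluate $F_t(U_t^{i-1})$ and $J_t(U_t^{i-1})$ for all $t$ in parallel
\STATE Solve \eqref{eq:sweep} with $U=U^{i-1}$ by a scan, and set $U^i\leftarrow V$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} belongs to the family described in \cite{unifying}, with the Hessian of the loss replaced by its Gauss--Newton part. Its first sweep trains the neural tangent model. We claim no novelty for the iteration itself.

As usual, $\NC$ denotes the problems solvable by uniform Boolean circuits of polynomial size and polylogarithmic depth. Hardness for $\PT$ refers to logarithmic-space reductions. A $\PT$-hard problem is not in $\NC$ unless $\NC=\PT$ \cite{ghr}.

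\section{Main Results and Discussion}\label{sec:main}

We first state the assumptions, then the positive results and the matching hardness result.

\begin{assumption}\label{as:act}
The activation is twice continuously differentiable, and $|\sigma(0)|$, $\|\sigma'\|_\infty$ and $\|\sigma''\|_\infty$ are at most $C_\sigma$.
\end{assumption}

This covers GELU, SiLU, softplus and $\tanh$. Throughout, $\kappa\ge\max\{1,C_\sigma\}$ is the constant of Lemma~\ref{lem:net}. It depends only on $L$ and $C_\sigma$, and it bounds the Jacobian of the network.

\begin{assumption}\label{as:data}
For every $t$, we have $\|x_t\|\le1$, $\|y_t\|\le1$, $0\le\eta_t\le1/(4\kappa^2)$ and $0\le\alpha_t\le1/2$.
\end{assumption}

The step size may thus be a constant independent of $M$ and $T$, and the decay may be zero. For two-layer networks we allow any bounded initialization. This matters for test-time training, where the initialization is learned.

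\begin{assumption}\label{as:init}
We have $L=1$, and the initial weights satisfy $\|w_j\|\le1$ and $\|a_j\|\le1$ for all $j$. Moreover, $\|F_t(\Theta_0)\|\le B$ for all $t$, where $B\ge1$.
\end{assumption}

If the initial network is zero, as under symmetric initialization, then $B=1$ for every stream.

\begin{theorem}\label{thm:two}
Let Assumptions~\ref{as:act}, \ref{as:data} and \ref{as:init} hold, and let $M\ge(28\kappa B\tau)^2$. Then for every $k\ge0$,
\[
\max_{t\le T+1}\|U_t^k-\Theta_t\|\le2B\sqrt\tau\left(\frac{14\kappa B\tau}{\sqrt M}\right)^k\le2B\sqrt\tau\,2^{-k}.
\]
\end{theorem}

The next theorem shows that depth costs only logarithmic factors under random initialization.

\begin{theorem}\label{thm:deep}
Let Assumptions~\ref{as:act} and \ref{as:data} hold for a fixed stream and schedule. Initialize all weights independently, with law $N(0,1)$ in $W^1,\dots,W^L$ and law $N(0,1/q)$ in $A$. Let $0<\delta\le1/4$ and $\ell=\log(MT/\delta)$. There is a constant $C$, depending only on $L$ and $C_\sigma$, such that if $M\ge4C^2\tau^2\ell^{L+1}$, then with probability at least $1-\delta$,
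\[
\max_{t\le T+1}\|U_t^k-\Theta_t\|\le C\sqrt{\tau\ell}\left(\frac{C\tau\ell^{(L+1)/2}}{\sqrt M}\right)^k\qquad\text{for all }k\ge0.
\]
\end{theorem}

Call $\sigma$ \emph{computable} if $\sigma$ and $\sigma'$ can be evaluated to within $2^{-m}$ at any $m$-bit rational in time polynomial in $m$. The four activations above have this property.

\begin{corollary}\label{cor:nc}
Fix $L$ and a computable $\sigma$. Let $0<\varepsilon\le1$ and $\mathsf N\ge MTdq(1+\|\Theta_0\|)/\varepsilon$. In the setting of Theorem~\ref{thm:two}, and with probability at least $1-\delta$ in the setting of Theorem~\ref{thm:deep}, all iterates $\Theta_t$ and predictions $g_{\Theta_t}(x_t)$ can be computed to within $\varepsilon$ by uniform Boolean circuits of size $\mathsf N^{O(1)}$ and depth $(\log\mathsf N)^{O(1)}$.
\end{corollary}

For the converse we use a decision problem. An instance of \textsc{SGD-Prediction} is a rational initialization, stream and schedule that satisfy Assumptions~\ref{as:data} and \ref{as:init} with $q=1$ and $B=2$. It is promised that $g_{\Theta_T}(x_T)\ge3/4$ or $g_{\Theta_T}(x_T)\le1/4$, and the task is to decide which. By Corollary~\ref{cor:nc}, the instances with $M\ge(56\kappa\tau)^2$ can be decided in $\NC$.

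\begin{theorem}\label{thm:hard}
Let $\sigma$ satisfy Assumption~\ref{as:act} and be three times continuously differentiable near $0$, with $\sigma(0)=0$, $\sigma'(0)\ne0$ and $\sigma''(0)\ne0$. Fix $0<\chi<1$ and a rational $0<\eta\le1/(4\kappa^2)$. Then \textsc{SGD-Prediction} is $\PT$-hard, even when restricted to instances with $\eta_t=\eta$, $\alpha_t=0$ and
\[
M\ge\tau^{2-\chi}.
\]
\end{theorem}

GELU and SiLU satisfy these conditions. For these activations, unless $\NC=\PT$, the smallest power of $\tau$ that guarantees parallelizability is exactly $2$.

\begin{remark}
If $B$ is fixed and $M\ge\tau^{2+\chi}$, the factor in Theorem~\ref{thm:two} is $O(M^{-\chi/(4+2\chi)})$. A constant number of sweeps then gives any fixed inverse-polynomial accuracy in $M$. In this range, online SGD is reproduced by a constant number of linear recurrences, joined by maps that act on each position separately.
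\end{remark}

The closest positive results are those on Newton and Picard iterations and on linearized training. Our results differ from them in the following ways.
\begin{itemize}
\item The global bound of \cite{gonzalez25} has a prefactor that may be exponential in $T$, and it is controlled there by assuming sufficient contraction. Without decay, the Gauss--Newton part of an SGD step is the identity on the kernel of $J_t$, and the remaining part may be expanding. Theorems~\ref{thm:two} and \ref{thm:deep} cover this case.
\item The standard bound for Picard iteration gives a number of refinements of order $\sum_t\eta_t$. At a constant step size this is linear in $T$ at every width. Our bound is logarithmic.
\item Comparisons with a linearized model, such as \cite{boix,cao}, leave an error determined by the width. Algorithm~\ref{alg} reaches arbitrary accuracy at a fixed width, simultaneously for all iterates. It needs no lower bound on the spectrum of the tangent kernel.
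\item The negative results of \cite{gonzalez25} concern the conditioning of one formulation of the problem. Theorem~\ref{thm:hard} applies to every parallel algorithm.
\end{itemize}

Some questions remain. The hard instances use a designed initialization, so they show that Theorem~\ref{thm:two} has the optimal exponent, but they do not show this for Theorem~\ref{thm:deep}. Our circuits perform polynomially more work than sequential SGD, and we make no claim about speed on present hardware. The analysis also does not cover ReLU, momentum or normalization layers.

\section{Proof of Main Results}\label{sec:proof}

Sections~\ref{sec:dec}--\ref{sec:pos} prove the positive results, and Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}. Assumptions~\ref{as:act} and \ref{as:data} are in force throughout.

\subsection{Error Decomposition}\label{sec:dec}

Let $V$ be the sweep of a guess $U$, and put $e_t=V_t-\Theta_t$ and $S_t=J_t(U_t)$. Subtracting \eqref{eq:sgd} from \eqref{eq:sweep} gives $e_1=0$ and
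\begin{equation}\label{eq:dec}
e_{t+1}=\big((1-\alpha_t)I-\eta_tS_t^\top S_t\big)e_t+\eta_tS_t^\top p_t+\eta_tv_t,
\end{equation}
with two forcing terms:
\begin{itemize}
\item the \textbf{value error} $p_t=r_t-F_t(U_t)+S_t(U_t-\Theta_t)$, which acts as a perturbation of the label;
\item the \textbf{Jacobian error} $v_t=(J_t(\Theta_t)-S_t)^\top r_t$, which perturbs the direction of the update.
\end{itemize}
The triangle inequality would charge a factor $\tau$ for each. To reach the exponent $2$ we must charge only $\sqrt\tau$ for the value error. The next lemma does so by the energy argument for the least-mean-squares rule \cite{hassibi,cesa}.

\begin{lemma}\label{lem:stab}
Suppose that, for $t<n$, we have $\|S_t\|_\op\le\kappa$ and
\[
e_{t+1}=\big((1-\alpha_t)I-\eta_tS_t^\top S_t\big)e_t+\alpha_te_1+\eta_tS_t^\top p_t+\eta_tv_t.
\]
Then for $t\le n$,
\[
\|e_t\|\le\|e_1\|+\Big(\sum_{s<t}\omega_{s,t}\|p_s\|^2\Big)^{1/2}+\sum_{s<t}\omega_{s,t}\|v_s\|.
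\]
\end{lemma}

\begin{proof}
By linearity we may treat the contributions of $e_1$, $p$ and $v$ separately. Write $\bar\alpha=1-\alpha_t$ and $H=\eta_tS_t^\top S_t$. Since $0\preceq H\preceq I/4\preceq\bar\alpha I$, we have $\|\bar\alpha I-H\|_\op\le\bar\alpha$. This gives the first and third terms by induction. For the contribution of $p$, write
\[
e_{t+1}=Q\begin{pmatrix}\sqrt{\bar\alpha}\,e_t\\ \sqrt{\eta_t}\,p_t\end{pmatrix},\qquad
Q=\begin{pmatrix}\bar\alpha^{-1/2}(\bar\alpha I-H)&\sqrt{\eta_t}\,S_t^\top\end{pmatrix}.
\]
Then $QQ^\top=\bar\alpha I-H+H^2/\bar\alpha\preceq I$. Hence $\|e_{t+1}\|^2\le\bar\alpha\|e_t\|^2+\eta_t\|p_t\|^2$, which gives the second term.
\end{proof}

We now set up the bounds on $p_t$ and $v_t$. Let $\K$ be the convex set of parameters with
\begin{equation}\label{eq:K}
\max\Big\{\max_t\|W^1x_t\|,\ \max_{2\le l\le L}\|W^l\|_\op,\ \|A\|\Big\}\le4\sqrt M.
\end{equation}
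Call $\Theta_0$ \emph{$B$-regular} if it satisfies \eqref{eq:K} with $3$ in place of $4$, and $\|F_t(\Theta_0)\|\le B$ for all $t$. Every point within distance $\sqrt M$ of such a $\Theta_0$ lies in $\K$. For the input $x_t$, define the backpropagated signals $G_t^l(\Theta)\in\R^{M\times q}$ by
\[
G_t^L=A,\qquad G_t^l=M^{-1/2}(W^{l+1})^\top\operatorname{diag}\big(\sigma'(z^{l+1})\big)G_t^{l+1}.
\]
Let $b_t^l(\Theta)$ be the largest norm of a row of $G_t^l(\Theta)$. We say that the SGD trajectory is \emph{$K$-flat before time $n$} if $b_t^l(\Theta_t)\le K$ for all $l$ and all $t<n$.

Given $B,K\ge1$, we use the notation and the condition
\begin{equation}\label{eq:rho}
h=\frac{\kappa K}{\sqrt M},\qquad D=2B\sqrt\tau,\qquad \rho=7hB\tau\le\frac12.
\end{equation}
This condition implies $2D\le\sqrt M$. If $\Theta_t\in\K$ and $\max_lb_t^l(\Theta_t)\le K$, then for every $U\in\K$,
\begin{equation}\label{eq:center}
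\begin{aligned}
\|J_t(U)-J_t(\Theta_t)\|_\op&\le h\|U-\Theta_t\|,\\
\|F_t(U)-r_t-J_t(\Theta_t)(U-\Theta_t)\|&\le\tfrac h2\|U-\Theta_t\|^2.
\end{aligned}
\end{equation}
The first inequality is Lemma~\ref{lem:net}(c), and the second follows by integrating along the segment from $\Theta_t$ to $U$. Flatness is needed only at the true iterate $\Theta_t$. We never have to control the signals at the guesses.

\subsection{Estimation of the Sweep Error}

\begin{proposition}\label{prop:sweep}
Assume \eqref{eq:rho}. Let $\Theta_0$ be $B$-regular, and let its trajectory be $K$-flat before time $T+1$. If $\Delta=\max_t\|U_t-\Theta_t\|\le D$, then the sweep $V$ of $U$ satisfies $\max_t\|V_t-\Theta_t\|\le\rho\Delta$. In particular, $\max_t\|U_t^k-\Theta_t\|\le D\rho^k$ for all $k\ge0$.
\end{proposition}

The proof uses the following bound on the trajectory and its residuals.

\begin{lemma}\label{lem:traj}
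Assume \eqref{eq:rho}. Let $\Theta_0$ be $B$-regular, and let its trajectory be $K$-flat before time $n\le T+1$. Then for all $t\le n$,
\[
\|\Theta_t-\Theta_0\|\le D,\qquad\sum_{s<t}\omega_{s,t}\|r_s\|\le4B\tau.
\]
\end{lemma}

\begin{proof}
Put $X_t=\Theta_t-\Theta_0$. We prove by induction that
\begin{equation}\label{eq:energy}
E_t:=\|X_t\|^2+\frac14\sum_{s<t}\omega_{s,t}\|r_s\|^2\le4B^2\sum_{s<t}\omega_{s,t}.
\end{equation}
Both claims follow from this, the second by the Cauchy--Schwarz inequality. For $t=1$ both sides vanish. Suppose \eqref{eq:energy} holds for some $t<n$. Then $\|X_t\|\le D$, so $\Theta_t\in\K$. By \eqref{eq:center} with $U=\Theta_0$, we can write $J_t(\Theta_t)X_t=r_t-f_t$ with $\|f_t\|\le B+hD^2/2\le2B$. Therefore
\begin{align*}
\|X_{t+1}\|^2&=(1-\alpha_t)^2\|X_t\|^2-2\eta_t(1-\alpha_t)\langle r_t,r_t-f_t\rangle+\eta_t^2\|J_t(\Theta_t)^\top r_t\|^2\\
&\le(1-\alpha_t)\|X_t\|^2+\eta_t(1-\alpha_t)\big(\|f_t\|^2-\|r_t\|^2\big)+\frac{\eta_t}4\|r_t\|^2\\
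&\le(1-\alpha_t)\|X_t\|^2+4B^2\eta_t-\frac{\eta_t}4\|r_t\|^2.
\end{align*}
Thus $E_{t+1}\le(1-\alpha_t)E_t+4B^2\eta_t$, which gives \eqref{eq:energy} for $t+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sweep}]
By Lemma~\ref{lem:traj}, both $\Theta_t$ and $U_t$ are within $2D$ of $\Theta_0$, so they lie in $\K$. Hence $\|S_t\|_\op\le\kappa$, and \eqref{eq:center} gives
\[
\|p_t\|\le\tfrac32h\Delta^2,\qquad\|v_t\|\le h\Delta\|r_t\|.
\]
Apply Lemma~\ref{lem:stab} to \eqref{eq:dec}, and use Lemma~\ref{lem:traj} and $\Delta\le2B\sqrt\tau$:
\[
\|e_t\|\le\tfrac32h\Delta^2\sqrt\tau+4hB\tau\Delta\le7hB\tau\Delta=\rho\Delta.
\]
The initial guess $U_t^0=\Theta_0$ has error at most $D$, so the last claim follows by induction.
\end{proof}

\subsection{Estimation of the Backpropagated Signals}

It remains to establish flatness. For two layers this can be done one neuron at a time.

\begin{proposition}\label{prop:flat2}
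Under the hypotheses of Theorem~\ref{thm:two}, $\Theta_0$ is $B$-regular, \eqref{eq:rho} holds with $K=2$, and the trajectory is $2$-flat before time $T+1$.
\end{proposition}

\begin{proof}
The first two claims are immediate. Here $b_t^1=\max_j\|a_j\|$. Suppose that $\|a_j\|\le2$ and $\|w_j\|\le2$ for all $j$ at all times $s<t$. The components of $J_s(\Theta_s)^\top r_s$ corresponding to $a_j$ and to $w_j$ then have norm at most $3C_\sigma\|r_s\|/\sqrt M$ each. Unrolling \eqref{eq:sgd} gives
\[
\Theta_t-\Theta_0=-\sum_{s<t}\omega_{s,t}J_s(\Theta_s)^\top r_s.
\]
By Lemma~\ref{lem:traj} with $n=t$, each $a_j$ and $w_j$ has moved by at most $12C_\sigma B\tau/\sqrt M\le1/2$ at time $t$. This closes the induction.
\end{proof}

In a deep network, a row of $G_t^l$ depends on the weights of every layer, and Lemma~\ref{lem:traj} alone would allow it to grow with $D$. We show instead that its norm is a Lipschitz function of the initialization.

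\begin{lemma}\label{lem:lip}
Assume \eqref{eq:rho}. Let $\Theta_0$ and $\Theta_0'$ be $B$-regular, and let both trajectories be $K$-flat before time $n$. Then $\|\Theta_t'-\Theta_t\|\le3\|\Theta_0'-\Theta_0\|$ for all $t\le n$.
\end{lemma}

\begin{proof}
Put $e_t=\Theta_t'-\Theta_t$ and $\Delta=\max_{t\le n}\|e_t\|$. Lemma~\ref{lem:traj} gives $\Delta\le\|e_1\|+2D$, which settles the case $\|e_1\|\ge D$. Otherwise $\Delta\le3D$. The sequence $e_t$ satisfies the recursion of Lemma~\ref{lem:stab} with
\[
S_t=J_t(\Theta_t),\qquad p_t=r_t+S_te_t-r_t',\qquad v_t=\big(S_t-J_t(\Theta_t')\big)^\top r_t',
\]
where $r_t'=F_t(\Theta_t')$. By \eqref{eq:center}, $\|p_t\|\le h\Delta^2/2$ and $\|v_t\|\le h\Delta\|r_t'\|$ for $t<n$. Hence
\[
\Delta\le\|e_1\|+\tfrac12h\Delta^2\sqrt\tau+4hB\tau\Delta\le\|e_1\|+\rho\Delta,
\]
and so $\Delta\le2\|e_1\|$.
\end{proof}

\begin{proposition}\label{prop:flatL}
Use the initialization of Theorem~\ref{thm:deep}, and put
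\[
u=\sqrt{2\log(4LMT/\delta)},\qquad B=3\kappa u,\qquad K=(5\kappa u)^L.
\]
If \eqref{eq:rho} holds, then with probability at least $1-\delta$, the initialization is $B$-regular and its trajectory is $K$-flat before time $T+1$.
\end{proposition}

\begin{proof}
\emph{Regularity.} Condition \eqref{eq:rho} implies $M\ge u^2\ge2$. By Lemma~\ref{lem:gauss}(b), the norm bounds in the definition of regularity fail with probability at most $(T+L)e^{-M/2}\le\delta/4$. Condition on hidden weights that satisfy their bounds. Then $\|\sigma(z^L)\|\le\kappa\sqrt M$ by Lemma~\ref{lem:net}(a), and $g_{\Theta_0}(x_t)$ is a centered isotropic Gaussian vector with coordinate variance at most $\kappa^2/q$. Its norm exceeds $\kappa(1+u)$ with probability at most $e^{-u^2/2}$. Since $1+\kappa(1+u)\le B$, a union bound shows that $\Theta_0$ is $B$-regular with probability at least $1-\delta/2$.

\emph{Flatness.} Put $K_l=(5\kappa u)^{L+1-l}$ for $1\le l\le L+1$, so that $K_1=K$ and $K_{L+1}=1$. Order the pairs $(t,l)$ by increasing $t$ and, for equal $t$, by decreasing $l$. Fix a pair $(t,l)$. Let $\Omega$ be the closed set of $B$-regular initializations such that $b_s^m(\Theta_s)\le K_m$ for all earlier pairs $(s,m)$. We claim that if $\mathbb P(\Omega)\ge3/4$, then
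\begin{equation}\label{eq:step}
\mathbb P\big(\Omega\cap\{b_t^l(\Theta_t)>K_l\}\big)\le Me^{-u^2/2}=\frac{\delta}{4LT}.
\end{equation}
Granting this, induction over the $LT$ pairs keeps the total failure probability at most $3\delta/4<1/4$, and the proposition follows.

Let $Y_j$ be the norm of row $j$ of $G_t^l(\Theta_t)$, viewed as a function of $\Theta_0$. On $\Omega$ the trajectory is $K$-flat before time $t$, so $\Theta_t\in\K$. Also, $b_t^m(\Theta_t)\le K_{l+1}$ for all $m>l$. By Lemma~\ref{lem:lip} and Lemma~\ref{lem:net}(b), the restriction of $Y_j$ to $\Omega$ is $3\kappa K_{l+1}$-Lipschitz.

Permuting the neurons of layer $l$ is an isometry of the parameter space that preserves $g_\Theta$, so it commutes with SGD. It preserves the law of $\Theta_0$ and the set $\Omega$, and it permutes the $Y_j$. By Lemma~\ref{lem:net}(a),
\[
\mathbb E\big[Y_j^2\mathbf 1_\Omega\big]=\frac1M\mathbb E\big[\|G_t^l(\Theta_t)\|^2\mathbf 1_\Omega\big]\le\kappa^2.
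\]
Markov's inequality shows that $\Omega_j=\Omega\cap\{Y_j\le2\kappa\}$ has probability at least $1/2$. By Lemma~\ref{lem:gauss}(a), $\Theta_0$ is within distance $u$ of $\Omega_j$ except with probability $e^{-u^2/2}$. Every point of $\Omega$ within that distance satisfies
\[
Y_j\le2\kappa+3\kappa K_{l+1}u\le K_l.
\]
A union bound over $j$ proves \eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:two} and \ref{thm:deep} and Corollary~\ref{cor:nc}}\label{sec:pos}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Combine Propositions~\ref{prop:sweep} and \ref{prop:flat2}. Here $\rho=14\kappa B\tau/\sqrt M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
With the parameters of Proposition~\ref{prop:flatL},
\[
D=6\kappa u\sqrt\tau,\qquad\rho=\frac{21\kappa^2u(5\kappa u)^L\tau}{\sqrt M}.
\]
The ratio $u^2/\ell$ is bounded in terms of $L$. For a suitable $C$ we therefore have $D\le C\sqrt{\tau\ell}$ and $\rho\le C\tau\ell^{(L+1)/2}/\sqrt M\le1/2$. Now combine Propositions~\ref{prop:sweep} and \ref{prop:flatL}.
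\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nc}]
We may assume the hypotheses of Proposition~\ref{prop:sweep}. Consider a guess with error at most $D$, and write \eqref{eq:sweep} as $V_{t+1}=P_tV_t+c_t$. We have $\|P_t\|_\op\le1$, and $c_t$ and $V_t$ have norm $\mathsf N^{O(1)}$. Perturb $V_1$ and every $P_t$ and $c_t$ by at most $\xi\le1/T$ in norm. Products of the perturbed matrices have operator norm at most $(1+\xi)^T\le3$, so every $V_t$ changes by at most $\xi\mathsf N^{O(1)}$.

It thus suffices to compute the coefficients to $O(\log\mathsf N)$ bits. This takes a fixed number of matrix products and parallel evaluations of $\sigma$ and $\sigma'$. These two functions are Lipschitz, so their arguments may be rounded to $O(\log\mathsf N)$ bits, and each evaluation takes polylogarithmic time. The rounded recurrence can be solved exactly in $\NC$, because iterated products of integer matrices are in $\NC$ \cite{cook}. We round its solution again.

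In this way each sweep is computed to within $\varepsilon/(4\kappa)$. The errors satisfy $\Delta_{k+1}\le\Delta_k/2+\varepsilon/(4\kappa)$, so they never exceed $D$. After $O(\log\mathsf N)$ sweeps they are at most $3\varepsilon/(4\kappa)$. The predictions follow by one more evaluation, since $F_t$ is $\kappa$-Lipschitz on $\K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

The network will operate with very small preactivations, where its output is a linear function of the input plus a quadratic one. We present $x$ and $-x$ alternately with the same label. The linear part cannot fit such data, so the residual persists and slowly moves the quadratic part. This motion evaluates one Boolean gate in $O(\sqrt M)$ steps.

Write $c_1=\sigma'(0)$ and $c_2=\sigma''(0)$. Replacing $(\sigma,A)$ by $(-\sigma,-A)$ leaves all predictions unchanged, so we may assume $c_2>0$. Put $\gamma=\sqrt{2/c_2}$. Let $N$ be a large even integer and $M=N^4$. We use two groups of $M/2$ identical neurons, which remain identical under SGD. Denote their weights by $(a_\pm,w_\pm)$, and define vectors $Z$ and $\mu$ by
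\[
w_\pm=\pm\frac{\gamma Z}{N}+\frac{\mu}{N^2}.
\]
The output is $g_\Theta(x)=\frac{N^2}2\sum_\pm a_\pm\sigma(w_\pm^\top x)$. For an input $x$, set
\[
\zeta=Z^\top x,\qquad\nu=c_1\mu^\top x.
\]
Suppose that
\begin{equation}\label{eq:region}
|\zeta|\le3,\qquad|\nu|\le4,\qquad|a_\pm-1|\le N^{-3/2}.
\end{equation}
For $s\in\{-1,1\}$, the preactivations at $sx$ are $z_\pm=\pm s\gamma\zeta/N+s\nu/(c_1N^2)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
a_\pm\sigma(z_\pm)&=c_1z_\pm+\zeta^2N^{-2}+O(N^{-5/2}),\\
a_\pm\sigma'(z_\pm)&=c_1\pm sc_2\gamma\zeta N^{-1}+O(N^{-3/2}).
\end{aligned}
\end{equation}
In particular,
\begin{equation}\label{eq:out}
g_\Theta(sx)=s\nu+\zeta^2+O(N^{-1/2}).
\end{equation}

Fix a positive integer $\Lambda$, to be chosen below. For $1/2\le\|x\|\le1$ and $y\in\{0,1\}$, the \emph{stage} $(x,y)$ consists of the $\Lambda N^2$ examples $((-1)^jx,y)$, $0\le j<\Lambda N^2$. During a stage, $Z$ and $\mu$ change only by multiples of $x$. Put
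\[
\vartheta=\eta c_1^2\|x\|^2\in\Big[\frac{\eta c_1^2}4,\frac14\Big],\qquad
\Gamma=\frac{2\eta c_2\|x\|^2}{2-\vartheta}\in\Big[\frac{\eta c_2}4,2\eta c_2\Big].
\]
All implied constants and thresholds for $N$ in the next lemma depend only on $\sigma$, $\eta$ and $\Lambda$.

\begin{lemma}\label{lem:stage}
Suppose a stage begins with $|\zeta|\le2$, $|\nu|\le1$ and $|a_\pm-1|\le\frac12N^{-3/2}$. Let $\bar\zeta$ solve
\begin{equation}\label{eq:ode}
\bar\zeta'=-\Gamma(\bar\zeta^2-y)\bar\zeta
\end{equation}
from the initial value of $\zeta$. If $N$ is large enough, then at the end of the stage
\[
\zeta=\bar\zeta(\Lambda)+O(N^{-1/2}),\qquad|\nu|\le|\zeta^2-y|+O(N^{-1/2}),
\]
and $a_\pm$ have changed by $O(N^{-2})$.
\end{lemma}

\begin{proof}
Index the steps of the stage by $j$, and let $s=(-1)^j$. We argue up to and including the first index at which \eqref{eq:region} fails, and show that there is no such index. While \eqref{eq:region} holds, \eqref{eq:sgd}, \eqref{eq:taylor} and \eqref{eq:out} give
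\begin{align}
r_j&=s\nu_j+\zeta_j^2-y+O(N^{-1/2}),\label{eq:r}\\
\nu_{j+1}&=\nu_j-s\vartheta r_j+O(N^{-3/2}),\label{eq:nu}\\
\zeta_{j+1}&=\zeta_j-N^{-2}\eta c_2\|x\|^2r_j\zeta_j+O(N^{-5/2}),\label{eq:zeta}\\
a_{\pm,j+1}&=a_{\pm,j}\mp N^{-3}s\eta c_1\gamma r_j\zeta_j+O(N^{-4}).\label{eq:a}
\end{align}

\emph{The linear part.} Define
\[
\xi_j=(-1)^j\nu_j-\frac{\vartheta}{2-\vartheta}(\zeta_j^2-y).
\]
Since $\zeta_{j+1}-\zeta_j=O(N^{-2})$, equations \eqref{eq:r} and \eqref{eq:nu} give $\xi_{j+1}=-(1-\vartheta)\xi_j+O(N^{-1/2})$. Also $\vartheta/(2-\vartheta)\le1/7$, so $|\xi_0|\le2$. Hence
\begin{equation}\label{eq:xi}
|\xi_j|\le2(1-\vartheta)^j+O(N^{-1/2}),\qquad|\nu_j|\le|\xi_j|+\tfrac17|\zeta_j^2-y|.
\end{equation}

\emph{The quadratic part.} By \eqref{eq:r}, $r_j=\frac2{2-\vartheta}(\zeta_j^2-y)+\xi_j+O(N^{-1/2})$. Thus \eqref{eq:zeta} becomes
\[
\zeta_{j+1}=\zeta_j-N^{-2}\Gamma(\zeta_j^2-y)\zeta_j+O\big(N^{-2}|\xi_j|+N^{-5/2}\big).
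\]
This is the Euler scheme for \eqref{eq:ode} with step $N^{-2}$. By \eqref{eq:xi}, the perturbations have total size $O(N^{-1/2})$. The solution $\bar\zeta$ stays in $[-2,2]$, and the vector field is bounded and Lipschitz on $[-3,3]$. The discrete Gronwall inequality gives $\zeta_j=\bar\zeta(jN^{-2})+O(N^{-1/2})$.

\emph{The outer weights.} By \eqref{eq:nu} and \eqref{eq:zeta},
\[
\zeta_{j+1}\nu_{j+1}-\zeta_j\nu_j=-s\vartheta r_j\zeta_j+O(N^{-3/2}).
\]
Comparison with \eqref{eq:a} shows that $a_\pm\mp\eta c_1\gamma\vartheta^{-1}N^{-3}\zeta\nu$ changes by $O(N^{-4})$ in each step. Therefore $a_{\pm,j}-a_{\pm,0}=O(N^{-2})$.

For large $N$ these estimates imply all three inequalities in \eqref{eq:region}, so the estimates hold throughout the stage. Taking $j=\Lambda N^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from the evaluation of NAND circuits, which is $\PT$-complete \cite{ghr}. Encode true and false as $1$ and $-1$. Both constants can be produced from true by NAND gates. We may therefore take the circuit to be $\beta_0=1$ and
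\[
\beta_k=\operatorname{sign}(\beta_0-\beta_i-\beta_{i'}),\qquad1\le k\le n,
\]
where $i,i'<k$ are the inputs of gate $k$ and may coincide. The output is $\beta_n$.

\emph{Choice of constants.} Choose $\Lambda$ so that, for every $\Gamma\ge\eta c_2/4$, the flow \eqref{eq:ode} has two properties at time $\Lambda$. For $y=0$, it at least halves every initial value of modulus at least $0.04$. For $y=1$, it maps $[0.04,1.1]$ into $[0.995,1.005]$. The flow is odd and preserves signs. Let $m\ge\max\{3,1/\chi\}$ be a fixed integer, and put $N=N_0n^m$ for a large even constant $N_0$.

The input space has basis $\be_0,\dots,\be_n$. Initially $a_\pm=1$, $\mu=0$ and $Z=z_0\be_0$. Here $z_0$ is a fixed number with $|z_0-1|\le0.01$ and $\gamma z_0$ rational. We use five stages per gate. By Lemma~\ref{lem:stage}, the accumulated change in $a_\pm$ is at all times $O(nN^{-2})=O(N^{-5/3})$. The hypothesis of that lemma on $a_\pm$ is thus preserved when $N_0$ is large.

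\emph{One gate.} We maintain the following invariant before gate $k$:
\begin{equation}\label{eq:inv}
|Z_j-\beta_j|\le0.01\ \text{ and }\ |c_1\mu_j|\le0.03\quad(j<k),\qquad Z_j=\mu_j=0\quad(j\ge k).
\end{equation}
Let $v=\be_0-\be_i-\be_{i'}$. Then $\|v\|^2\le5$, $\|v\|_\infty\le2$, $\|v\|_1\le3$, and $\beta_kv^\top Z\in[0.97,3.03]$. First run the stage
\[
x=\tfrac12\big(\be_k-v/10\big),\qquad y=0.
\]
It begins with $\zeta=-v^\top Z/20$, so $0.04\le|\zeta|\le0.16$, and with $|\nu|\le0.03$. By Lemma~\ref{lem:stage} and the choice of $\Lambda$, there is $\theta\in[1/2,1]$ such that the stage adds to $Z$ the vector
\[
\left(\frac{\theta\,v^\top Z}{10+\|v\|^2/10}+O(N^{-1/2})\right)\big(\be_k-v/10\big).
\]
The main term of the scalar factor has sign $\beta_k$ and modulus in $[0.046,0.303]$. Afterwards, therefore, $\beta_jZ_j\in[0.04,1.1]$ for all $j\in\{0,i,i',k\}$. The stage ends with $|\nu|\le0.16^2+O(N^{-1/2})\le0.03$. Hence $c_1\mu$ has moved by at most $0.06/\|x\|\le0.12$, and all its coordinates have modulus less than $1$.

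Next run the four stages $(\be_j,1)$ for $j=0,i,i',k$. Each changes only coordinate $j$ of $Z$ and $\mu$. By Lemma~\ref{lem:stage}, it ends with $|Z_j-\beta_j|\le0.01$ and
\[
|c_1\mu_j|\le|Z_j^2-1|+O(N^{-1/2})\le0.03.
\]
No other coordinate has changed, so \eqref{eq:inv} holds for $k+1$.

\emph{Reading the output.} The last example is $x_T=(\be_0+\be_n)/2$, $y_T=0$. For this input $|\nu|\le0.03$. Moreover, $\zeta\ge0.99$ if $\beta_n=1$, and $|\zeta|\le0.01$ if $\beta_n=-1$. By \eqref{eq:out}, the prediction $g_{\Theta_T}(x_T)$ is at least $3/4$ in the first case and at most $1/4$ in the second.

\emph{Size of the instance.} At initialization, every input of the stream has $|\zeta|\le1.01$ and $\nu=0$. Thus \eqref{eq:out} gives $|F_t(\Theta_0)|\le2$, and the remaining conditions of Assumptions~\ref{as:data} and \ref{as:init} are clear. The instance is rational, has size polynomial in $n$, and can be written in logarithmic space. Finally, $T=5n\Lambda N^2+1$, so $\tau\le6\Lambda N^{2+1/m}$. Since $m\ge1/\chi$, we have $(2+1/m)(2-\chi)<4$. Hence $\tau^{2-\chi}\le N^4=M$ when $N_0$ is large.
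\end{proof}

\section{Appendix}\label{sec:app}

The first lemma records the regularity of the network. It is a form of the curvature estimate of \cite{liu} in which the row norms are evaluated at only one of the two points.

\begin{lemma}\label{lem:net}
There is $\kappa\ge\max\{1,C_\sigma\}$, depending only on $L$ and $C_\sigma$, such that the following hold for all $\Theta,U\in\K$, every input $x_t$ and every $l$.
\begin{enumerate}
\item[(a)] At $\Theta$ we have $\|\sigma(z^l)\|\le\kappa\sqrt M$, $\|G_t^l\|\le\kappa\sqrt M$ and $\|J_t\|_\op\le\kappa$.
\item[(b)] $\|G_t^l(U)-G_t^l(\Theta)\|\le\kappa\max\{1,b_t^{l+1}(\Theta),\dots,b_t^L(\Theta)\}\,\|U-\Theta\|$.
\item[(c)] $\|J_t(U)-J_t(\Theta)\|_\op\le\kappa M^{-1/2}\max\{1,b_t^1(\Theta),\dots,b_t^L(\Theta)\}\,\|U-\Theta\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $t$, and $C$ denotes constants depending only on $L$ and $C_\sigma$. Put $\phi^l=\sigma(z^l)$ and $H^l=\operatorname{diag}(\sigma'(z^l))G^l$. Since $\|\phi^l\|\le C_\sigma(\sqrt M+\|z^l\|)$, induction upward using \eqref{eq:K} gives $\|\phi^l\|\le C\sqrt M$. Induction downward gives $\|G^l\|+\|H^l\|\le C\sqrt M$. For a unit vector $v\in\R^q$, the blocks of $J^\top v$ corresponding to $W^1$, to $W^l$ with $l\ge2$, and to $A$ are
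\begin{equation}\label{eq:blocks}
M^{-1/2}H^1v\,x^\top,\qquad M^{-1}H^lv\,(\phi^{l-1})^\top,\qquad M^{-1/2}\phi^Lv^\top.
\end{equation}
This proves (a).

Let $\Delta=\|U-\Theta\|$, and write $[X]=X(U)-X(\Theta)$ for any quantity $X$. We have $\|[z^1]\|\le\Delta$ and $\|[z^{l+1}]\|\le C\Delta+4C_\sigma\|[z^l]\|$. Thus $\|[z^l]\|+\|[\phi^l]\|\le C\Delta$ for all $l$. Next,
\[
[H^l]=\operatorname{diag}\big(\sigma'(z^l(U))\big)[G^l]+\operatorname{diag}\big([\sigma'(z^l)]\big)G^l(\Theta).
\]
The last term has norm at most $C_\sigma\|[z^l]\|\,b^l(\Theta)$. Consequently,
\[
\|[H^l]\|\le C_\sigma\|[G^l]\|+Cb^l(\Theta)\Delta,\qquad\|[G^{l-1}]\|\le C\Delta+4\|[H^l]\|\quad(l\ge2).
\]
Starting from $\|[G^L]\|\le\Delta$ and proceeding downward proves (b). It also gives $\|[H^l]\|\le C\max\{1,b^l(\Theta),\dots,b^L(\Theta)\}\Delta$. Taking differences in \eqref{eq:blocks} proves (c).
\end{proof}

The second lemma collects standard facts. Part (a) follows from Gaussian isoperimetry \cite{ledoux}. For part (b), see \cite{ledoux,davidson}.

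\begin{lemma}\label{lem:gauss}
Let $u\ge0$.
\begin{enumerate}
\item[(a)] Let $X$ have independent centered Gaussian coordinates of variance at most $1$. If $E$ is closed and $\mathbb P(X\in E)\ge1/2$, then $\mathbb P(\operatorname{dist}(X,E)>u)\le e^{-u^2/2}$.
\item[(b)] Let $X\in\R^m$ and $W\in\R^{m\times m}$ have independent standard Gaussian entries. Each of the events $\|X\|>\sqrt m+u$ and $\|W\|_\op>2\sqrt m+u$ has probability at most $e^{-u^2/2}$.
\end{enumerate}
\end{lemma}

\begin{thebibliography}{99}
\small
\bibitem{abbe} E. Abbe and C. Sandon, \emph{Poly-time universality and limitations of deep learning}, arXiv:2001.02992, 2020.
\bibitem{anari} N. Anari, S. Chewi, and T.-D. Vuong, \emph{Fast parallel sampling under isoperimetry}, COLT, 2024.
\bibitem{bai} Y. Bai, B. Krause, H. Wang, C. Xiong, and R. Socher, \emph{Taylorized training: Towards better approximation of neural network training at finite width}, arXiv:2002.04010, 2020.
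\bibitem{titans} A. Behrouz, P. Zhong, and V. Mirrokni, \emph{Titans: Learning to memorize at test time}, arXiv:2501.00663.
\bibitem{blelloch} G. E. Blelloch, \emph{Prefix sums and their applications}, Technical Report CMU-CS-90-190, 1990.
\bibitem{boix} E. Boix-Adser\`a and E. Littwin, \emph{Tight conditions for when the NTK approximation is valid}, Trans. Mach. Learn. Res., 2023.
\bibitem{cao} D. Cao, Z.-C. Guo, and L. Shi, \emph{Generalization analysis of online stochastic gradient descent for overparameterized two-layer neural networks}, arXiv preprint, 2024.
\bibitem{cesa} N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, \emph{Worst-case quadratic loss bounds for prediction using linear functions and gradient descent}, IEEE Trans. Neural Netw., 7 (1996), pp.~604--619.
\bibitem{crw} V. Chatziafratis, T. Roughgarden, and J. R. Wang, \emph{On the computational power of online gradient descent}, COLT, 2019.
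\bibitem{cook} S. A. Cook, \emph{A taxonomy of problems with fast parallel algorithms}, Inform. and Control, 64 (1985), pp.~2--22.
\bibitem{deeppcr} F. Danieli et al., \emph{DeepPCR: Parallelizing sequential operations in neural networks}, NeurIPS, 2023.
\bibitem{davidson} K. R. Davidson and S. J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001.
\bibitem{unifying} X. Gonzalez, E. K. Buchanan, et al., \emph{A unifying framework for parallelizing sequential models with linear dynamical systems}, Trans. Mach. Learn. Res., 2026.
\bibitem{gonzalez25} X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, and S. W. Linderman, \emph{Predictability enables parallelization of nonlinear state space models}, arXiv:2508.16817, 2025.
\bibitem{gonzalez24} X. Gonzalez, A. Warrington, J. T. H. Smith, and S. W. Linderman, \emph{Towards scalable and stable parallelization of nonlinear RNNs}, NeurIPS, 2024.
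\bibitem{ghr} R. Greenlaw, H. J. Hoover, and W. L. Ruzzo, \emph{Limits to Parallel Computation: P-Completeness Theory}, Oxford University Press, 1995.
\bibitem{hassibi} B. Hassibi, A. H. Sayed, and T. Kailath, \emph{$H^\infty$ optimality of the LMS algorithm}, IEEE Trans. Signal Process., 44 (1996), pp.~267--280.
\bibitem{huang} J. Huang and H.-T. Yau, \emph{Dynamics of deep neural networks and neural tangent hierarchy}, ICML, 2020.
\bibitem{jacot} A. Jacot, F. Gabriel, and C. Hongler, \emph{Neural tangent kernel: Convergence and generalization in neural networks}, NeurIPS, 2018.
\bibitem{ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society, 2001.
\bibitem{deltattt} Y. Li, D. Han, J. Fu, and G. Huang, \emph{DeltaTTT: Layerwise optimization for nonlinear recurrent memory}, arXiv:2610.08553, 2026.
\bibitem{tnt} Z. Li, A. Behrouz, et al., \emph{TNT: Improving chunkwise training for test-time memorization}, arXiv:2511.07343, 2025.
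\bibitem{deer} Y. H. Lim, Q. Zhu, J. Selfridge, and M. F. Kasim, \emph{Parallelizing non-linear sequential models over the sequence length}, ICLR, 2024.
\bibitem{gradlev} B. Liu and Q. Liu, \emph{GradLev: Token-parallel test-time training via costate prediction}, arXiv:2609.34174, 2026.
\bibitem{liu} C. Liu, L. Zhu, and M. Belkin, \emph{On the linearity of large non-linear models: When and why the tangent kernel is constant}, NeurIPS, 2020.
\bibitem{parattt} N. Loo, N. Tumma, T. K. Rusch, M. Lechner, A. Amini, and D. Rus, \emph{ParaTTT: Parallelizing test-time training layers with deep memories}, arXiv:2610.38255, 2026.
\bibitem{maleki} S. Maleki, M. Musuvathi, and T. Mytkowicz, \emph{Parallel stochastic gradient descent with sound combiners}, arXiv:1705.08030, 2017.
\bibitem{richards} D. Richards and I. Kuzborskij, \emph{Stability and generalisation of gradient descent for shallow neural networks without the neural tangent kernel}, NeurIPS, 2021.
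\bibitem{shih} A. Shih, S. Belkhale, S. Ermon, D. Sadigh, and N. Anari, \emph{Parallel sampling of diffusion models}, NeurIPS, 2023.
\bibitem{sun} Y. Sun et al., \emph{Learning to (learn at test time): RNNs with expressive hidden states}, arXiv:2407.04620, 2024.
\bibitem{yang} S. Yang, B. Wang, Y. Zhang, Y. Shen, and Y. Kim, \emph{Parallelizing linear transformers with the delta rule over sequence length}, NeurIPS, 2024.
\end{thebibliography}

\end{document}
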